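# The Relative Error of Unbiased Variance Estimation for Cross-Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a re-sampling procedure use learning sets of size $g$ taken from $n$ observations. Krautenbacher (2014) showed that its variance $V$ can be estimated without bias from $N\ge\max\{n,2g+2\}$ i.i.d. observations. We study how accurately this can be done.

For every design and every deterministic symmetric algorithm with square-integrable loss, we bound the mean absolute error of that estimator by a multiple of $V$ which depends only on the design and on $N$. For $K$-fold cross-validation with equal folds the multiple is at most $2+3n/(N-2g)$.

When the $K$-fold estimate has kurtosis at most $\kappa$, where $\kappa\ge10$, we determine the minimax relative error of unbiased estimators up to absolute constants, for all $K$, $n$ and $N\ge 2g+2$. For fixed $K$ its order is
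$$\min\{1,\sqrt{\kappa n/N}\}+\frac{n}{N-2g}.$$
Near $N=2g+2$ we find the exact leading constant, also for other test-complete designs with well-separated learning sets. Under a kurtosis bound, a Monte Carlo version retains the error bound with a number of fits polynomial in $\kappa$ and the sizes of the design and the learning set.

# Chapter 1. Introduction

Cross-validation estimates are compared by means of their variances, and these have to be estimated too. An unbiased variance estimator is only informative if its error is not much larger than the variance itself. The variance can be very small, for example when two nearly identical algorithms are compared. We therefore measure the error relative to the variance.

Section 1.1 fixes the notation, and Section 1.2 describes the problem and earlier work. Sections 2.1 and 2.2 prove an error bound for every design. Section 2.3 provides lower bounds. These lead to the minimax order for $K$-fold cross-validation in Section 2.4 and to exact constants in Section 2.5. Section 2.6 treats computation by random subsampling. Chapter 3 evaluates the bounds in a concrete set-up.

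## 1.1 Theoretical framework

Let $Z_1,\dots,Z_N$ be i.i.d. with distribution $P$. An *evaluation tuple* $(S;a)$ consists of a set $S$ of $g\ge1$ indices and an index $a\notin S$. The *kernel* $\Gamma(S;a)$ is the loss at $Z_a$ of an algorithm trained on $(Z_i)_{i\in S}$, or the difference of two such losses. Algorithms are deterministic and symmetric in the learning data. We assume $E\Gamma^2<\infty$ and write $\Theta=E\Gamma$.

**Definition 1.** A *design* $\mathcal T$ is a non-empty set of evaluation tuples with indices in $\{1,\dots,n\}$. Its *CV-like procedure* and the variance of that procedure are
$$T=\frac1{|\mathcal T|}\sum_{(S;a)\in\mathcal T}\Gamma(S;a),\qquad V=\operatorname{Var}T .$$
Let $J$ be the number of distinct learning sets. The design is *test-complete* if each of them is evaluated on all the remaining $n-g$ indices.

Throughout we assume $N\ge\max\{n,2g+2\}$ and put
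$$m=g+1,\qquad b=n-g,\qquad s=N-2g\ge2 .$$
A test-complete design has $|\mathcal T|=Jb$. In $K$-fold cross-validation, $K\ge2$, $n=Kb$, $J=K$ and $|\mathcal T|=n$.

For $M\ge m$, let $U_M$ be the average of $\Gamma$ over all evaluation tuples in $\{1,\dots,M\}$. This is the leave-$p$-out estimator with $p=M-g$. We use the convention $0^0=1$.

**Definition 2.** Let $\operatorname{Sym}$ denote the average over all $N!$ permutations of the observations. For two evaluation tuples with no common index, put
$$\hat V=\operatorname{Sym}[T^2]-\operatorname{Sym}[\Gamma(S;a)\Gamma(S';a')].\tag{1.1.1}$$

Grouping the terms of $T^2$ by their overlap pattern shows that $\hat V$ is the estimator of Krautenbacher (2014, Theorem 6 and Lemma 14), computed from all $N$ observations.

**Definition 3.** For $\kappa\le\infty$, let $\mathcal P_\kappa(\Gamma)$ be the set of distributions with $V>0$ and $E(T-\Theta)^4\le\kappa V^2$. The *minimax relative error of unbiased estimation* is
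$$\mathcal R_\kappa=\sup_\Gamma\ \inf_{\tilde V}\ \sup_{P\in\mathcal P_\kappa(\Gamma)}\frac{E|\tilde V-V|}{V}.$$
The outer supremum runs over all sample spaces and bounded kernels. The infimum runs over all estimators based on $Z_1,\dots,Z_N$ that are unbiased for $V$ at every $P$. They may be randomized and may depend on $\Gamma$ in any way.

## 1.2 The problem and earlier work

Bengio and Grandvalet (2004) showed that the variance of $K$-fold cross-validation has no universally unbiased estimator from the cross-validation errors. Krautenbacher (2014) obtained one by enlarging the sample to $2g+2$ observations; see also Fuchs and Krautenbacher (2016). That theorem gives existence and least variance among unbiased estimators. It does not say how large the error is.

For complete U-statistics, unbiased variance estimators were studied by Fuchs et al. (2013) and Wang and Lindsay (2014). The asymptotic test of Fuchs et al. needs a fixed $g$ and a non-degenerate kernel. Xu, Zhu and Shao (2022) prove ratio consistency for kernels of order $o(\sqrt N)$ under conditions on fourth-order terms. Neither result covers $K$-fold cross-validation with $g$ comparable to $N$. Our bounds do not imply theirs, since we obtain consistency only when $n/N\to0$.

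More recently, O'Connell and Speiser (2026) expanded the variance of a cross-validation design in Hoeffding components. Luo et al. (2026) treated a different target, the error about the average risk of the $K$ fitted models, and gave conservative estimators for it. We know of no earlier bound on the relative error of $\hat V$ that holds for all algorithms and distributions, and of no matching lower bound.

Several of our tools are classical: the orthogonal decomposition (Hoeffding, 1948; Efron and Stein, 1981), the uniqueness of symmetric unbiased estimators (Halmos, 1946), and Le Cam's two-point method (Tsybakov, 2009). Disjoint half-samples were used for variance estimation by Nadeau and Bengio (2003). Parity rules appear as counterexamples for leave-one-out in Kearns and Ron (1999).

# Chapter 2. Accuracy of unbiased variance estimation

## 2.1 Properties and preliminary work

We first compare $\hat V$ with the estimator $V^\circ=\operatorname{Sym}[(T-\Theta)^2]$, which would be available if $\Theta$ were known.

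**Lemma 1.** Let $M=\lfloor N/2\rfloor$ and $M'=\lceil N/2\rceil$. Then $\hat V=V^\circ-Q$, where $EQ=0$ and
$$EQ^2\le\operatorname{Var}U_M\cdot\operatorname{Var}U_{M'} .$$

*Proof.* Both $\operatorname{Sym}T$ and $\operatorname{Sym}\Gamma(S;a)$ equal $U_N$. Hence (1.1.1) is unchanged when a constant is subtracted from $\Gamma$, and $\hat V=V^\circ-Q$ with
$$Q=\operatorname{Sym}\big[(\Gamma(S;a)-\Theta)(\Gamma(S';a')-\Theta)\big].$$
Let $U'$ be the copy of $U_{M'}$ computed from the last $M'$ observations. All pairs of disjoint tuples have the same symmetrization, so $Q=\operatorname{Sym}[(U_M-\Theta)(U'-\Theta)]$. The two factors are independent and centered. Since $\operatorname{Sym}$ preserves expectations and contracts $L^2$, both claims follow. ∎

It remains to bound $\operatorname{Var}U_M$ by $V$. The familiar inequality $\operatorname{Var}U_n\le V$ is not enough, because $M$ is smaller than $n$ whenever $N<2n$.

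**Definition 4.** For $1\le j\le m$, let $D_j$ be the number of $j$-element sets that are contained in $S\cup\{a\}$ for some $(S;a)\in\mathcal T$. For $M\ge m$ put
$$\lambda_M=\max_{1\le j\le m}D_j\Big/\binom Mj .$$

**Lemma 2.** There are numbers $\eta_j\ge0$, depending only on $\Gamma$ and $P$, such that for all $M\ge m$
$$\operatorname{Var}U_M=\sum_{j=1}^m\eta_j\Big/\binom Mj,\qquad V\ge\sum_{j=1}^m\frac{\eta_j}{D_j}.\tag{2.1.1}$$
In particular, $\operatorname{Var}U_M\le\lambda_MV$.

*Proof.* A square-integrable function $F$ of the observations has the orthogonal Hoeffding decomposition $F=EF+\sum_{I\ne\emptyset}F_I$. The component $F_I$ depends only on $(Z_i)_{i\in I}$. It vanishes if $I$ contains an index on which $F$ does not depend.

Regard $F_I$ as a function of $j=|I|$ arguments and average it over their $j!$ orders. This gives $\bar F_I\in L^2(P^{\otimes j})$ with $\|\bar F_I\|_2\le\|F_I\|_2$. The function
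$$H_j(F)=\sum_{|I|=j}\bar F_I$$
is linear in $F$ and is unchanged when the observations are relabelled. Thus $H_j(\Gamma(S;a))$ is the same function $H_j$ for every tuple, and $H_j(T)=H_j(U_M)=H_j$. Put $\eta_j=\|H_j\|_2^2$.

At most $D_j$ of the components $T_I$ with $|I|=j$ are non-zero. By the triangle and Cauchy–Schwarz inequalities,
$$\eta_j\le D_j\sum_{|I|=j}\|T_I\|_2^2 .$$
Summing over $j$ gives the inequality in (2.1.1).

The statistic $U_M$ is symmetric, so its components of order $j$ all coincide with $H_j/\binom Mj$. This gives the equality. ∎

Since $D_j\le|\mathcal T|\binom mj$, we always have $\lambda_m\le|\mathcal T|$. For symmetric kernels this case of Lemma 2 is a known bound for incomplete U-statistics; see Miglioli and Awan (2025). We need finer estimates.

**Lemma 3.** Let $M=g+p$ with an integer $p\ge1$.

(a) If $M\ge n$, then $\lambda_M\le n/M$.

(b) If $\mathcal T$ is test-complete and $M\le n$, then $\lambda_M\le|\mathcal T|/p$.

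(c) If $\mathcal T$ is test-complete, then for all $L\ge M$ and $1\le j\le m$,
$$D_j\Big/\binom Mj\le\Big(J+\frac{|\mathcal T|\,j}m\Big)\Big(1-\frac jL\Big)^{p-1}.$$

*Proof.* Part (a) follows from $D_j\le\binom nj$.

In a test-complete design, each set counted by $D_j$ has at most one element outside some learning set. Therefore
$$D_j\le J\Big[\binom gj+b\binom g{j-1}\Big].$$
For $p\le b$, this is at most $(Jb/p)\big[\binom gj+p\binom g{j-1}\big]\le(Jb/p)\binom Mj$, which proves (b).

For (c), use $\binom gj\le\binom mj$, $\binom g{j-1}=\frac jm\binom mj$ and
$$\binom mj\Big/\binom Mj=\prod_{i=m+1}^M\Big(1-\frac ji\Big).\qquad∎$$

## 2.2 Error bound for a CV-like procedure

**Theorem 1.** Let $\mathcal T$ be any design, let $N\ge\max\{n,2g+2\}$, and put
$$\lambda=\big(\lambda_{\lfloor N/2\rfloor}\lambda_{\lceil N/2\rceil}\big)^{1/2}.$$
For every kernel and distribution with $E\Gamma^2<\infty$, the estimator $\hat V$ is unbiased and
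$$E|\hat V-V|\le(2+\lambda)V.\tag{2.2.1}$$
If also $E(T-\Theta)^4\le\kappa V^2$ with $\kappa\ge1$, then
$$\|\hat V-V\|_2\le\Big(\sqrt{(\kappa-1)n/N}+\lambda\Big)V.\tag{2.2.2}$$
For $N\ge2n$ we have $\lambda\le\min\{1,3n/N\}$. For every test-complete design we have
$$\lambda\le\frac{3\max\{n,|\mathcal T|\}}{N-2g}.$$

*Proof.* Lemmas 1 and 2 give $\hat V=V^\circ-Q$ with $EQ=0$ and $\|Q\|_2\le\lambda V$. Since $V^\circ\ge0$ and $EV^\circ=V$, unbiasedness and (2.2.1) follow.

A U-statistic of order $n$ on $N$ observations has at most $n/N$ times the variance of its kernel (Hoeffding, 1948, Theorem 5.2). Hence $\operatorname{Var}V^\circ\le(n/N)(\kappa-1)V^2$, which proves (2.2.2).

Finally, $\lambda\le\lambda_{\lfloor N/2\rfloor}$. The last two statements follow from Lemma 3(a) and (b), using $\lfloor N/2\rfloor\ge N/3$ and $\lfloor N/2\rfloor-g=\lfloor s/2\rfloor\ge s/3$. ∎

**Conclusion 1.** Along any sequence of designs, algorithms and distributions with $V>0$ and $\kappa n/N\to0$, where $\kappa$ bounds the kurtosis of $T$, we have $\hat V/V\to1$ in $L^2$. No stability or non-degeneracy of the kernel is required.

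## 2.3 Lower bounds for unbiased estimators

Code the labels as $y\in\{-1,1\}$ and write $y_S=\prod_{i\in S}y_i$. We consider kernels
$$\Gamma(S;a)=w(Z_a)\,y_S,\qquad |w|\le1,\tag{2.3.1}$$
on a finite sample space, and distributions with $Ew=0$ and $Ey=\rho\in[0,1)$. Then $\Theta=0$. Put
$$\sigma^2=Ew^2>0,\qquad\mu=E[wy],\qquad t=\mu^2/\sigma^2 .$$

**Example 1 (misclassification loss).** Let $Z=(u,y)$ with a feature $u\in\{0,1\}$. Two classifiers both predict $1$ when $u=0$. When $u=1$, the first predicts $-y_S$ and the second predicts $y_S$. The difference of their losses is (2.3.1) with $w=uy$.

Give probability $\rho$ to $(0,1)$ and probability $(1-\rho)/2$ to each of $(1,1)$ and $(1,-1)$. Then $\sigma^2=\mu=t=1-\rho$.

**Example 2 (squared loss).** Let $Z=y$ and fix $\rho$. The difference of the squared losses of the predictions $\rho-y_S/8$ and $\rho+y_S/8$ is (2.3.1) with $w=(y-\rho)/2$. If $Ey=\rho$, then $\sigma^2=(1-\rho^2)/4$ and $t=1-\rho^2$.

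**Lemma 4.** Let $\mathcal T$ be test-complete. For two learning sets write $d=|S\setminus S'|$, and put
$$\omega=\frac1J\sum_{S\ne S'}\Big[\Big(1-\frac db\Big)\rho^{2d}+\frac{t\,d^2}{b}\rho^{2d-2}\Big],$$
where the sum runs over ordered pairs. In the setting (2.3.1), every estimator $\tilde V$ that is unbiased for all distributions satisfies
$$\frac{E|\tilde V-V|}{V}\ge\frac{|\mathcal T|\,t\rho^{s-2}}{1+\omega}-2.\tag{2.3.2}$$
For $K$-fold cross-validation, $\omega=gt\rho^{2b-2}$.

*Proof.* We first compute $V$. Writing $w_a=w(Z_a)$, we have $\Gamma(S;a)\Gamma(S';a')=w_aw_{a'}y_{S\triangle S'}$. Its expectation is:

- $\sigma^2\rho^{2d}$ for the $b-d$ choices with $a=a'$;
- $\mu^2\rho^{2d-2}$ for the $d^2$ choices with $a\in S'$ and $a'\in S$;
- zero otherwise, because $Ew=0$.

Summation gives $V=\sigma^2(1+\omega)/|\mathcal T|$. Distinct learning sets of $K$-fold cross-validation have $d=b$, which gives the stated $\omega$.

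Next, $\operatorname{Sym}E[\tilde V\mid Z_1,\dots,Z_N]-\hat V$ is symmetric and has mean zero under every distribution. Its mean is a homogeneous polynomial in the point probabilities, whose coefficients are positive multiples of its values. Hence it vanishes identically.

The sign $Y=y_1\cdots y_N$ is symmetric, so $E[\tilde VY]=E[\hat VY]$. For disjoint tuples, $\Gamma(S;a)\Gamma(S';a')Y$ is the product of $w_ay_a$, $w_{a'}y_{a'}$ and the $s-2$ unused labels. Therefore
$$E[\tilde VY]=E[T^2Y]-\mu^2\rho^{s-2}.$$
Since $|Y|=1$ and $ET^2=V$,
$$E|\tilde V-V|\ge\big|E[(\tilde V-V)Y]\big|\ge\mu^2\rho^{s-2}-2V .$$
Dividing by $V$ proves (2.3.2). ∎

The next lemma shows that these examples do not rely on heavy tails. It is proved in Appendix A.1.

**Lemma 5.** For $K$-fold cross-validation in the setting (2.3.1), $n\sigma^2\ge1$ implies $ET^4\le8V^2$.

**Remark 1.** Example 1 also confirms that the threshold $2g+2$ cannot be lowered in general. There $\Theta=E[uy](Ey)^g$, so $\Theta^2$ has degree $2g+2$ as a polynomial on the probability simplex. For $n\le N<2g+2$, no function of $N$ observations has expectation $ET^2-\Theta^2$.

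## 2.4 Minimax error for K-fold cross-validation

Suppose first that $2g+2\le N<2n$, which forces $b\ge2$. For real $p\in[1,b]$ and $x\in[0,1]$, put
$$A_p(x)=n(1-x)x^{p-1},\qquad B_p(x)=x^{p-b}\in[1,\infty].$$
The function $A_p$ increases up to $x=1-1/p$ and decreases afterwards. For $x>0$ we have $A_p=A_bB_p$.

**Definition 5.** Let $x_*$ be the largest $x\in[0,1-1/b]$ with $A_b(x)\le1$. Put
$$x_p=\min\{1-1/p,\;x_*\},\qquad\Lambda_p=A_p(x_p).$$
Let $\Lambda=\Lambda_{s/2}$ if $N<2n$, and $\Lambda=0$ if $N\ge2n$.

**Lemma 6.** For $K$-fold cross-validation with $2g+2\le N<2n$, we have $\lambda\le6\Lambda$.

*Proof.* *Step 1.* We claim that
$$\min\{A_p(x),B_p(x)\}\le\Lambda_p\quad\text{for all }x\in[0,1].\tag{2.4.1}$$
This is clear if $x_p=1-1/p$. Otherwise $x_*<1-1/p$ and $A_b(x_*)=1$. Then $A_p(x)\le A_p(x_*)$ for $x\le x_*$, and $B_p(x)\le B_p(x_*)=A_p(x_*)$ for $x\ge x_*$. This proves the claim.

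At $x=1-1/b$ we have $A_p(x)\ge A_b(x)\ge K/e$. Thus (2.4.1) gives $\Lambda_p\ge2/e$.

*Step 2.* Let $p\le b$ be an integer and $M=g+p$. We show that $\lambda_M\le4\Lambda_p$. Fix $j\le m$ and put $x=1-j/M$. Then
$$D_j\Big/\binom Mj\le\binom nj\Big/\binom Mj=\prod_{i=M+1}^n\frac i{i-j}\le B_p(x).$$

If $j\le K-1=g/b$, then $x\ge1-1/b$, so $B_p(x)\le e\le4\Lambda_p$.

If $j\ge K$, then $K\le M(1-x)\le n(1-x)$. Also $j/m\le2(1-x)$, because $M\le n\le2g$. Lemma 3(c) with $L=M$ gives $D_j/\binom Mj\le3A_p(x)$. By (2.4.1), the ratio is at most $3\Lambda_p$.

*Step 3.* For even $s$, Step 2 completes the proof. Let $s=2p+1$, so that $p+1\le b$, and take $x=x_{p+1}$. Since $x\ge x_p$ and $1-x\ge(1-x_p)/2$, we have $A_p(x)\ge\Lambda_p/2$.

Since $A_b(x)\le1$, inequality (2.4.1) gives $A_{p+1/2}(x)\le\Lambda$. Hence
$$\Lambda_p\Lambda_{p+1}\le2A_p(x)A_{p+1}(x)=2A_{p+1/2}(x)^2\le2\Lambda^2 .$$
With Step 2, this yields $\lambda\le4\sqrt2\,\Lambda\le6\Lambda$. ∎

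**Theorem 2.** Consider $K$-fold cross-validation with $K\ge2$ equal folds. Let $N\ge2g+2$ and $10\le\kappa<\infty$, and put $\psi=\min\{1,\sqrt{\kappa n/N}\}$. Then
$$\frac{\psi+\Lambda}{1088}\le\mathcal R_\kappa\le6(\psi+\Lambda).\tag{2.4.2}$$
The upper bound is achieved by $\hat V$. The lower bound already holds for the pair of classifiers in Example 1.

If biased estimators are admitted in Definition 3, the minimax relative error lies between $\psi/64$ and $5\psi$.

*Proof.* *Upper bounds.* By Theorem 1, the relative error of $\hat V$ is at most $2\psi+\lambda$. For $N<2n$ we use Lemma 6. For $N\ge2n$ we use $\lambda\le3\psi$. If bias is allowed and $N<2n$, the estimator $0$ has relative error $1=\psi$.

*Lower bound for all estimators.* In Example 1, take $y\equiv1$ and $u\sim\text{Bernoulli}(q)$. Then $nT$ is binomial and $V=q(1-q)/n$. The kurtosis of $T$ is at most $3+1/(nq(1-q))$. Choose
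$$q_0=\frac4{\kappa n},\qquad q_1=(1+\varepsilon)q_0,\qquad\varepsilon=\frac\psi4 .$$
Both values are at most $1/4$. Both distributions have kurtosis at most $3+\kappa/3\le\kappa$.

The Kullback–Leibler divergence between the two $N$-samples is at most
$$\frac{N(q_1-q_0)^2}{q_0(1-q_0)}\le2N\varepsilon^2q_0\le\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. The two variances satisfy $V_1-V_0\ge\varepsilon q_0/(2n)$ and $V_0\le V_1\le2q_0/n$. Every estimator therefore obeys
$$E_0|\tilde V-V_0|+E_1|\tilde V-V_1|\ge\frac{V_1-V_0}2\ge\frac{\varepsilon q_0}{4n}.$$
One of its two relative errors is at least $\varepsilon/16=\psi/64$.

This proves the lower bound in (2.4.2) when $N\ge2n$. It also does so when $N<2n$ and $\Lambda<16$, because then $\psi=1$ and $1088=64\cdot17$.

*Lower bound for $\Lambda\ge16$.* Use Example 1 with $\rho^2=x=x_{s/2}$. Then $(1-x)/2\le t\le1-x$. Consequently
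$$nt\rho^{s-2}\ge\Lambda/2,\qquad\omega\le A_b(x)\le1,\qquad n\sigma^2=nt\ge1 .$$
By Lemma 5 the distribution belongs to $\mathcal P_\kappa(\Gamma)$. By Lemma 4 every unbiased estimator has relative error at least $\Lambda/4-2\ge\Lambda/8$. This implies the lower bound in (2.4.2). ∎

Thus $\psi$ is the error that no estimator can avoid, and $\Lambda$ is the additional cost of unbiasedness.

**Conclusion 2.** For $N\ge2g+2$ and $10\le\kappa<\infty$, and with constants depending only on $K$,
$$\mathcal R_\kappa\asymp\min\{1,\sqrt{\kappa n/N}\}+\frac n{N-2g}.$$
In particular, for fixed $K$, the minimax relative error of unbiased estimation stays bounded if and only if $(N-2g)/n$ stays bounded away from zero. It tends to zero if and only if $\kappa n/N\to0$.

*Proof.* The upper bound is Theorem 1.

For $N<2n$, apply (2.4.1) with $p=s/2$ and $x=1-2/s$. There $A_p(x)\ge2n/(es)$. Also $B_p\ge A_p/K$, since $A_b\le K$. Hence $\Lambda\ge2n/(eKs)$.

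For $N\ge2n$ we have $s\ge N/K$, so $n/s\le K\psi$. In both cases Theorem 2 gives the lower bound. ∎

## 2.5 The exact constant near the threshold

Put
$$\gamma_s=\max_{0\le x\le1}(1-x)x^{s/2-1}=\frac2s\Big(1-\frac2s\Big)^{s/2-1}.$$
Thus $\gamma_2=1$ and $\gamma_s\ge2/(es)$.

**Theorem 3.** Consider a sequence of test-complete designs with $N\ge\max\{n,2g+2\}$. Let $\delta$ be the least value of $|S\setminus S'|$ over distinct learning sets. Assume that $s/b\to0$ and
$$(J-1)\,(1+2b/s)\,e^{-2(\delta-1)/s}\to0,\tag{2.5.1}$$
where the left-hand side is zero if $J=1$. Then
$$\mathcal R_\infty=(1+o(1))\,|\mathcal T|\,\gamma_s .$$
For $K$-fold cross-validation the same holds for $\mathcal R_\kappa$ with any $\kappa\ge8$.

*Proof.* Since $N\ge n$, we have $b\le g+s$. Hence $s/g\to0$, and $M'=\lceil N/2\rceil$ satisfies $M'/m\to1$. Moreover $J=o(|\mathcal T|\gamma_s)$. For the upper bound it therefore suffices, by Lemma 1, to show that
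$$\|Q\|_2\le\Big(2J+\frac{M'}m|\mathcal T|\gamma_s\Big)V.\tag{2.5.2}$$

For even $s$, this follows from Lemma 2 and Lemma 3(c) with $L=M'$.

For $s=2p+1$, put $\theta=(1-2/s)^{1/2}\ge3^{-1/2}$. Lemma 1 gives
$$\|Q\|_2\le\tfrac12\big(\theta\operatorname{Var}U_{M'-1}+\theta^{-1}\operatorname{Var}U_{M'}\big).$$
Insert (2.1.1) and apply Lemma 3(c) to both terms, with $L=M'$ and $x=1-j/M'$. We obtain
$$\frac{\|Q\|_2}V\le2J+\frac{M'}m|\mathcal T|\max_{0\le x\le1}\ (1-x)x^{p-1}\,\frac{\theta+x/\theta}2 .$$
The function being maximized is log-concave. At $x=\theta^2$ its logarithmic derivative is $-s/2+(p-\tfrac12)/\theta^2=0$, and its value is $\gamma_s$. This proves (2.5.2).

For the lower bound, use Example 2 with $\rho^2=1-2/s$. Then $t=2/s$ and $t\rho^{s-2}=\gamma_s$. Since $\delta\le d\le b$, the quantity $\omega$ is at most the left-hand side of (2.5.1). Lemma 4 gives the claim.

For $K$-fold cross-validation, $n\sigma^2=n/(2s)\to\infty$, so Lemma 5 applies. ∎

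**Remark 2.** Condition (2.5.1) holds for $K$-fold cross-validation with fixed $K$ whenever $s=o(n)$. It also holds if $J$ is polynomial in $n$, $\delta$ is of order $n$, and $s=o(n/\log n)$. In that range, repeating $K$-fold cross-validation $\ell$ times multiplies the worst-case relative error by $\ell$.

At the threshold itself no asymptotics are needed. For $K$-fold cross-validation with $b\ge2$ and $N=2g+2$, we have $\lambda\le n$ in Theorem 1. Lemmas 4 and 5, applied to Example 1 with $\rho=0$, give the converse. Hence
$$n-2\le\mathcal R_\kappa\le n+2\qquad(\kappa\ge8).\tag{2.5.3}$$

## 2.6 Computation by random subsampling

The average in (1.1.1) involves all $\binom Ng$ learning sets. The subsampling bounds in Krautenbacher (2014, Section 2.5) control an absolute error, which need not be small compared with $V$. The following version has a relative guarantee.

Draw $r\ge2$ independent uniform permutations of the $N$ observations. For the $i$-th permutation, let $T_i$ be the value of $T$. Let $G_i$ and $G_i'$ be the leave-one-out estimates $U_m$ on the first $m$ and on the next $m$ observations. Put
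$$\hat V_r=\frac1{r(r-1)}\sum_{i<k}\big[(T_i-T_k)^2-(G_i-G_k)(G_i'-G_k')\big].$$
This requires at most $r(J+2m)$ fits of each algorithm.

**Theorem 4.** For every design, $\hat V_r$ is unbiased for $V$. If $E(T-\Theta)^4\le\kappa V^2$, then
$$E|\hat V_r-\hat V|\le\frac{\sqrt\kappa+8|\mathcal T|}{\sqrt r}\,V .$$

The proof is in Appendix A.2. For $K$-fold cross-validation and $0<\varepsilon\le1$, it follows that $O(n(n^2+\kappa)/\varepsilon^2)$ fits add at most $\varepsilon$ to the mean absolute relative error. We do not claim that this count is optimal.

# Chapter 3. Application to a concrete set-up

The micro-array study in Krautenbacher (2014) uses $K=5$, $n=100$ and $g=80$. The existence theorem asks for $162$ observations. Our results show what different values of $N$ provide.

- **$N=162$.** By (2.5.3), the minimax mean absolute error of unbiased estimators lies between $98V$ and $102V$.
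- **$N=170$.** Example 2 with $\rho^2=0.8$ gives the lower bound $4.6V$. Lemma 3(c) gives the upper bound $15.6V$.
- **$N=200$.** The mean absolute error of $\hat V$ is at most $3V$, for every algorithm and distribution.
- **$N=248$, the size of the data set.** Here $\lambda\le100/124$. If $T$ has kurtosis at most $3$, the root mean squared error of $\hat V$ is at most $1.71V$.

# Chapter 4. Summary

We have extended the existence theorem for unbiased variance estimation by a relative error bound that holds for every design, every deterministic symmetric algorithm and every distribution with square-integrable loss. The bound comes from counting the index sets covered by the design.

For $K$-fold cross-validation with equal folds and kurtosis bound $\kappa\ge10$, the bound has the minimax order among unbiased estimators, uniformly in all parameters. For fixed $K$, unbiasedness needs $2g+2$ observations. A bounded relative error needs a further number proportional to $n$. A vanishing relative error needs $N/(\kappa n)\to\infty$.

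The lower bounds are worst-case statements. For a particular algorithm, Lemma 1 can give a much smaller bound. We have not proved matching lower bounds for arbitrary designs.

# Appendix A. Further proofs

## A.1 Proof of Lemma 5

Let $F_1,\dots,F_K$ be the folds and put $W_k=y_{F_k}\sum_{a\in F_k}w_a$. These variables are i.i.d., and $n|T|=|\sum_kW_k|$.

Write $\nu_i=EW_1^i$. Since $Ew=0$ and $|w|\le1$, we have $\nu_2=b\sigma^2$ and $\nu_4\le\nu_2+3\nu_2^2$. Put
$$\alpha=K\nu_2=n\sigma^2\ge1,\qquad\beta=K(K-1)\nu_1^2,\qquad v=\alpha+\beta=n^2V .$$
With $(K)_i$ denoting the falling factorial,
$$n^4ET^4=K\nu_4+3(K)_2\nu_2^2+6(K)_3\nu_2\nu_1^2+(K)_4\nu_1^4+4(K)_2\nu_3\nu_1 .$$

The first four terms add up to at most $\alpha+3\alpha^2+6\alpha\beta+\beta^2\le4v^2$.

For the last term, use $|\nu_3|\le(\nu_2\nu_4)^{1/2}\le\nu_2(1+3\nu_2)^{1/2}$ and $K\ge2$. It is at most
$$4\alpha\sqrt{\beta(1+3\alpha/2)}\le4\sqrt{5/2}\;\alpha\sqrt{\alpha\beta}\le4v^2 .\qquad∎$$

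## A.2 Proof of Theorem 4

Subtracting a constant from $\Gamma$ changes none of the estimators, so assume $\Theta=0$. Put $C=|\mathcal T|V$. By Lemma 2, $EG_1^2\le C$ and $EU_N^2\le V\le C$. We have
$$\hat V_r=\frac1r\sum_iT_i^2-\frac1r\sum_iG_iG_i'-\frac1{r(r-1)}\sum_{i\ne k}(T_iT_k-G_iG_k').$$
Given the data, the three averages have means $V^\circ$, $Q$ and $0$. Hence $\hat V_r$ is unbiased.

The first average differs from $V^\circ$ by at most $\sqrt{\kappa/r}\,V$ in $L^2$. The variables $G_1$ and $G_1'$ are unconditionally independent, so the second differs from $Q$ by at most $C/\sqrt r$ in $L^2$.

For the third, write $T_i=U_N+t_i$, $G_i=U_N+e_i$ and $G_i'=U_N+e_i'$. The residuals are centered given the data. The third average equals
$$U_N(2\bar t-\bar e-\bar e')+\frac1{r(r-1)}\sum_{i\ne k}t_it_k-\frac1{r(r-1)}\sum_{i\ne k}e_ie_k' .$$
By Cauchy–Schwarz, the first term has $L^1$ norm at most $4C/\sqrt r$.

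Let $h$ be the common conditional variance of $e_1$ and $e_1'$. Given the data, the last term has second moment at most $2h^2/(r(r-1))\le4h^2/r^2$. Its $L^1$ norm is thus at most $2Eh/r\le2C/r$. The same bound holds for the middle term.

Since $4/r\le3/\sqrt r$ for $r\ge2$, adding these bounds proves the theorem. ∎
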